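\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}

\title{Multiply robust inference for interventional mediation effects under arbitrary drift and dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventional direct and indirect effects remain identified when a confounder of the mediator and the outcome is itself affected by treatment. Their one-step estimator is efficient if the data are i.i.d.\ and certain products of the errors of seven nuisance estimators are $o_P(n^{-1/2})$. We relax both requirements. Suppose that, in one of ten subsets of the nuisance parameters, each member is the same for all observations and can be learned from $N$ simulated examples with error $o_P\{N^{-1/4}(\log N)^{-1/2}\}$. The subset need not be known. Subject to positivity and boundedness, the rest of the distribution may be arbitrarily rough and may change at every observation in response to the past. We construct estimators that are $n^{1/2}$-consistent for the average effect, and asymptotically standard normal after studentization when the effect is constant. For i.i.d.\ data they attain the efficiency bound, under this condition or under the product condition. The list of ten subsets is complete, in that consistency is impossible if the invariant parameters contain none of them. The rate is sharp, in that $o_P$ cannot be replaced by $O_P$. The estimators take exponential time.
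\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of a treatment is carried by a given set of intermediate variables. The natural direct and indirect effects \citep{RG92,Pearl01} answer this question, but they are generally unidentified when treatment affects a common cause of the mediator and the outcome. Interventional effects \citep{VVR14} avoid the difficulty by drawing the mediator at random from its counterfactual distribution given baseline covariates.

\citet{DHRV} derived the efficient influence function (EIF) of these effects and proved, in their Theorem~2, that a cross-fitted one-step estimator is asymptotically normal and efficient. \citet{BR21}, \citet{RWD22} and \citet{LWRD24} obtained similar theorems for multiple mediators, multivariate intermediate confounders and wider classes of effects. All of these results have two requirements. The observations must be independent draws from one distribution, and products of nuisance errors must be $o_P(n^{-1/2})$. The first fails when assignment probabilities are revised during enrollment, or when take-up or outcomes change from cohort to cohort. The second means that multiple robustness protects consistency but not confidence intervals.

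The two requirements have been studied separately, mostly for simpler parameters. For i.i.d.\ data, the product of errors cannot be improved if one knows only the error of each fitted function \citep{BKW23}. It can be improved under further conditions on the fitted functions \citep{vdLLC24}, or when a nuisance parameter is close to a known class of small complexity \citep{HW21,GYCF26,Gu26,HSL26}. The last three papers give sharp rates for the partial linear model and are the closest to our i.i.d.\ results. \citet{HSL26} list adaptation and parameters with more than two nuisance components as open problems. For adaptively collected data, non-parametric inference is available when the assignment probabilities are known \citep{Hadad21,Bibaut21}, or converge and can be estimated \citep{Kato21}. \citet{Desh18} need neither, but assume a linear model.

Our contribution is a weak convergence theorem that relaxes both requirements at once. Our estimators
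(i) allow everything outside a small set of nuisance parameters to change arbitrarily over time, with no convergence;
(ii) need no smoothness or rate outside that set;
(iii) need not be told which set it is;
(iv) use learning algorithms as black boxes, with no function class specified; and
(v) are efficient for i.i.d.\ data.
The mediation estimators above have properties (iv) and (v), but not (i) or (ii). The estimators of \citet{HW21} and \citet{GYCF26} have (ii) and (v) for linear functionals of one regression, but not (i), (iii) or (iv). We know of no earlier non-parametric estimator with (i) and (ii), even for the average treatment effect. We also determine exactly which sets suffice, and show that the rate required on them cannot be weakened.

The method is to forecast the law of each observation from the earlier ones and to evaluate the EIF at the forecast. The forecasts need not be accurate. They need only pass a list of statistical checks. That a forecaster can pass such checks on arbitrary data is the principle of defensive forecasting and outcome indistinguishability \citep{Sandroni03,VTS05,Dwork21}. \citet{Kim22} used a related idea as a substitute for propensity weighting. What is new here is a list of checks that makes the bias $o_P(n^{-1/2})$ and stabilizes the variance. The list is exponentially long, so our results describe what is statistically attainable, and we report no numerical study.

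\section{Notation and definition of the effects}

An observation is $O=(W,A,Z,M,Y)$. The covariates $W$, the intermediate confounder $Z$ and the mediator $M$ are vectors of any dimension, the treatment $A$ lies in a finite set $\mathcal A$, and $Y\in[0,1]$. Fix a constant $\epsilon\in(0,1/4]$ and a probability measure $\nu=\nu_W\otimes\nu_Z\otimes\nu_M$ from which we can simulate. Densities are taken with respect to $\nu$, and with respect to counting measure in $a$. Let $\cP$ be the set of laws $P$ under which $(M,W)$ has a density $p_P$ and, for every $a$,
\begin{equation}\label{eq:model}
P(A=a\mid m,w)\ge\epsilon,\quad \epsilon\le p(z\mid a,m,w)\le1/\epsilon,\quad
\epsilon\le \E(Y\mid a,z,m,w)\le1-\epsilon .
\end{equation}
The last bound can be arranged by rescaling a bounded outcome.

We write $PF=\E_PF(O)$. An integral with no measure shown is over $z$ with respect to $\nu_Z$. For a function $F$ of some or all of $(a,z,m,w)$, put
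\[
\langle F\rangle(m,w)=\sum_a\int F,\qquad \|F\|_P^2=P\langle F^2\rangle,\qquad \|F\|_\nu^2=\nu\langle F^2\rangle .
\]
For a tuple of functions, $F^2$ is the sum of the squares. By (\ref{eq:model}), $\|\cdot\|_P$ is equivalent to the $L_2(P)$ norm.

Fix $a',a^\star\in\mathcal A$, possibly equal. The nuisance parameter $\eta(P)=(b,g,h,q,r,u,v)$ consists of
\begin{gather*}
b(z,m,w)=\E(Y\mid a',z,m,w),\quad g(a\mid w)=P(A=a\mid w),\quad h(a\mid m,w)=P(A=a\mid m,w),\\
q(z\mid w)=p(z\mid a',w),\qquad r(z\mid m,w)=p(z\mid a',m,w),\\
u(z,w)=\E\{b(z,M,w)\mid A=a^\star,W=w\},\qquad v(w)=\textstyle\int uq .
\end{gather*}
The seven letters also serve as indices, and $\eta_S$ denotes the components in a set $S$. A tuple $\eta_1=(b_1,\dots,v_1)$ is \emph{admissible} if $b_1,u_1,v_1$ take values in $[\epsilon,1-\epsilon]$, $g_1,h_1$ are mass functions bounded below by $\epsilon$, and $q_1,r_1$ are densities with values in $[\epsilon,1/\epsilon]$. We always take an admissible version of $\eta(P)$ with $v=\int uq$ everywhere.

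\subsection{Interventional effects in a changing population}

Let $G_a$ be a random draw from the law of the counterfactual mediator $M_a$ given $W$. \citet{VVR14} show that if $Y_{a,m}\perp A\mid W$, $M_a\perp A\mid W$ and $Y_{a,m}\perp M\mid(A,W,Z)$, then the mean of $Y_{a',G_{a^\star}}$ is
\[
\theta(P)=\E_P\,v(W).
\]
The direct and indirect effects are differences of two such parameters.

We observe $O_1,\dots,O_n$ in sequence. Let $P_t$ be the conditional law of $O_t$ given the past, which may include unobserved variables. Throughout we assume that
\begin{equation}\label{eq:seq}
P_t\in\cP\quad\text{and}\quad p_{P_t}\le K\qquad(t=1,\dots,n)
\end{equation}
for an unknown constant $K$. The laws $P_t$ may be random and may depend on $n$. A density bound of this kind is also used in smoothed online learning \citep{HRS21}. With $\av$ denoting $n^{-1}\sum_{t=1}^n$, the target is $\bar\theta_n=\av\theta(P_t)$. For i.i.d.\ data it is $\theta(P)$. Constants implied by $\lesssim$ and $\asymp$ depend only on $\epsilon$, $|\mathcal A|$, $K$ and the constant $\kappa$ of Section~\ref{sec:forecast}.

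\section{Multiple robustness in the non-parametric model}

Write $\one'=\one\{a=a'\}$, $\one^\star=\one\{a=a^\star\}$, $g'=g(a'\mid w)$, $g^\star=g(a^\star\mid w)$ and
$\omega=h(a^\star\mid m,w)/\{h(a'\mid m,w)r(z\mid m,w)\}$. For admissible $\eta_1$ and bounded $s(z,w)$, define
\begin{align*}
U[s]&=\one'\omega_1s\,(y-b_1)+\one^\star\textstyle\int sb_1,\\
D_{\eta_1}&=\frac{U[q_1]-\one^\star v_1}{g_1^\star}+\frac{\one'}{g_1'}\Big(u_1-\int u_1q_1\Big)+v_1 .
\end{align*}
Put $D_P=D_{\eta(P)}$ and $\sigma^2(P)=\var_P(D_P)$. Theorem~1 and Lemma~1 of \citet{DHRV} state that $D_P-\theta(P)$ is the EIF in the non-parametric model, so that $\sigma^2(P)$ is the efficiency bound.

Given $\eta_1$ and $P\in\cP$, let $\delta=\eta(P)-\eta_1$ and
\[
B(z,w)=\E_P\big[\{(\omega_1/\omega-1)\delta_b\}(z,M,w)\mid a^\star,w\big],\qquad R(w)=\E_P(D_{\eta_1}\mid w)-v(w).
\]
Define $d=d(\eta_1,P)$ by $d_u=\delta_u+B$, $d_v=\delta_v+R$, and $d_j=\delta_j$ for the other five components. These are the errors that residuals can detect. For a bounded function $s$ with the same arguments as component $j$, the residuals $T_j$ and the accompanying maps $I_j$ are
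\[
\begin{array}{lll}
T_b[s]=\one's\,(y-b_1), & I_b[s]=\one's,\\[2pt]
T_j[s]=s-\sum_as\,\eta_{1j}, & I_j[s]=\sum_as & (j=g,h),\\[2pt]
T_j[s]=\one'(s-\int s\,\eta_{1j}), & I_j[s]=\one'\int s & (j=q,r),\\[2pt]
T_u[s]=U[s]-\one^\star\int su_1, & I_u[s]=\one^\star\int s,\\[2pt]
T_v[s]=s\,(D_{\eta_1}-v_1), & I_v[s]=s .
\end{array}
\]
By (\ref{eq:model}), $P(T_j[s]^2)\lesssim\|s\|_P^2$, and $PI_j[s]\asymp P\langle s\rangle$ for $s\ge0$.

\begin{lemma}[Second-order remainder]\label{lem:rem}
We have $PT_j[s]=PI_j[sd_j]$ for every $j$, and
\begin{equation}\label{eq:R}
R=\Big(\frac{g^\star}{g_1^\star}-1\Big)\Big\{\int(u+B)q_1-v_1\Big\}+\Big(\frac{g'}{g_1'}-1\Big)\int u_1\delta_q-\int d_u\delta_q+\int Bq .
\end{equation}
With $\cE=\{(b,h),(b,r),(g,v),(g,q),(q,u)\}$,
\begin{equation}\label{eq:Rbound}
|R|+\int|B|\lesssim\sum_{(i,j)\in\cE}\E_P\{\langle|\delta_i\delta_j|\rangle\mid W\},
\end{equation}
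and the same bound holds with $d$ in place of $\delta$.
\end{lemma}

The product condition for a fitted value $\hat\eta$ is therefore
\begin{equation}\label{eq:prod}
\|\hat\eta-\eta\|_P=o_P(1),\qquad\sum_{(i,j)\in\cE}\|\hat\eta_i-\eta_i\|_P\,\|\hat\eta_j-\eta_j\|_P=o_P(n^{-1/2}).
\end{equation}
In the arXiv version of \citet{DHRV}, Theorem~2 lists the pair $(b,q)$ and omits $(g,q)$. Lemma~\ref{lem:rem} shows that the first pair is not needed. The second is needed: if only $g_1$ and $q_1$ are wrong, then $R=(g'/g_1'-g^\star/g_1^\star)\int u\delta_q$, whose mean is in general nonzero. We take (\ref{eq:prod}) as the corrected form of their condition.

We call a set $S$ of components \emph{protective} if it contains
\[
\{b\}\text{ or }\{h,r\},\quad\text{together with one of}\quad\{g,q\},\ \{g,u\},\ \{v,q\},\ \{v,u\},\ \{q,u\}.
\]
There are ten minimal protective sets. The eight that do not use the pair $\{q,u\}$ are called \emph{basic}. They consist of one choice at each of three stages, as in the multiple robustness of the longitudinal g-formula \citep{RRB17}.

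\section{Estimation}

\subsection{From learners to dictionaries}

Each component can be viewed as the conditional law of a label given features. The label is $A$ for $g$ and $h$, and $Z$ for $q$ and $r$. For $b$, $u$ and $v$ it is a Bernoulli variable with the component as its mean. A \emph{simulated example from $f$} has features drawn from $\nu$ and a label drawn from $f$. A \emph{learner} is a measurable algorithm that maps any number of examples to an admissible value of the component. We say that it \emph{learns $f$ quickly} if its output $\hat f_N$ on $N$ independent simulated examples from $f$ satisfies
\begin{equation}\label{eq:quick}
\|\hat f_N-f\|_\nu=o_P\{N^{-1/4}(\log N)^{-1/2}\}.
\end{equation}

Fix one learner for each component. Starting from a fixed admissible $f^{(0)}$, let $f^{(k)}$ be the output of the learner on $2^k$ simulated examples from $f^{(k-1)}$. Run independent copies $i=1,2,\dots$ of this chain. The \emph{dictionary} of the component consists of all the outputs, and stage $k$ of copy $i$ is given \emph{length} $k+2\log(i+1)$. To the dictionary of $v$ we add $\int u_1q_1$ for all entries $u_1$ and $q_1$, with length the sum of their lengths. No data are used.

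\begin{lemma}[Accuracy of the dictionary]\label{lem:dict}
If the learner learns $f$ quickly then, almost surely, the $\|\cdot\|_\nu$ distance from $f$ to the entries of length at most $\ell$ is $o(\ell^{-1/2}/\log\ell)$ as $\ell\to\infty$. If $f_u$ and $f_q$ are learned quickly, the same holds for $\int f_uf_q$ in the dictionary of $v$.
\end{lemma}

That a rate of estimation limits metric entropy is classical \citep{YB99}, and \citet{Hop24} build covers by running a learner on artificial labels. Lemma~\ref{lem:dict} is a version of these ideas that needs the learner to succeed at only one function.

\subsection{Forecasting estimators}\label{sec:forecast}

Let $\cP_n$ consist of the laws in $\cP$ with $p_P\le n$ and $Y\in n^{-3}\mathbb Z$. Forecasts are taken from a countable subset $\cQ$ of $\cP_n$ that is dense in total variation. Fix $\kappa>0$ and put $\bar\sigma(Q)=\max\{\sigma(Q),\kappa\}$.

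For a basic set $S$ and an admissible value $f$ of $\eta_S$, let $\eta(Q,f)$ be $\eta(Q)$ with its components in $S$ replaced by $f$. With $\eta_1=\eta(Q,f)$, define
\[
H(Q,f)=D_{\eta_1}+\one\{u,v\in S\}\Big(\frac{\one'}{g_1'}-\frac{\one^\star}{g_1^\star}\Big)\Big(\int u_1q_1-v_1\Big).
\]
The added term supplies the robustness that $D_{\eta_1}$ lacks when $g_1$ and $q_1$ are both wrong.

A \emph{check} $\phi$ assigns to each $Q\in\cQ$ a function $\phi(Q)$ of the observation. In the list below, $S$ ranges over basic sets, $f$ and $f'$ over tuples of dictionary entries for $S$, and $\gamma(Q)$ is either $1$ or $1/\bar\sigma(Q)$.
\begin{enumerate}[label=(C\arabic*)]
\item $\gamma(Q)\{D_Q-H(Q,f)\}$ and $\gamma(Q)\{H(Q,f)-H(Q,f')\}$.
\item $\langle s^2\rangle$ and $\Psi(Q,f)=\sum_{j\in S}T_j[s_j]$, where $s=\eta_S(Q)-f$. The residuals are computed at $\eta(Q,f)$, with $H(Q,f)$ in place of $D_{\eta_1}$ in $T_v$.
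\item $\one\{p_Q(m,w)>i\}$ and $y^k\sign(F_i-p_{Q,k})$, for $i\ge1$ and $k=0,1,2$. Here $p_{Q,k}$ is the $Q$-density of $(W,A,Z,M)$ times $\E_Q(Y^k\mid w,a,z,m)$, and $(F_i)$ is a fixed dense sequence in $L_1$.
\item $\{c-\theta(Q)\}D_Q$ for $c\in n^{-1}\mathbb Z\cap[-1,1]$, and $\{D_Q-\theta(Q)\}^2/\bar\sigma^2(Q)$.
\item Optionally, for an admissible pilot $\hat\eta$ independent of the data: $\gamma(Q)(D_Q-D_{\hat\eta})$, and $T_j[s]-\tau I_j[s^2]$ computed at $\hat\eta$, for every $j$ and every $\tau=2^kn^{-1/2}\le1$ with $k\ge0$. Here $s$ is $d_j(\hat\eta,Q)/(2\tau)$ truncated to $[-1,1]$.
\end{enumerate}
The length $L(\phi)$ of a check in (C1) or (C2) is the total length of its dictionary entries. It is $2\log i$ in (C3), $\log n$ in (C4), and $0$ and $k$ for the two types in (C5). Thus $\sum_\phi e^{-L(\phi)}\lesssim1$. Every check is a polynomial in $y$ of degree at most two with uniformly bounded coefficients. The estimators are computed as follows, using random draws that are independent of the data.

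\begin{enumerate}[label=Step \arabic*., align=left, leftmargin=*]
\item For each check $\phi$, each sign and each $\lambda=2^kn^{-1/2}\le n$ with $k\ge0$, form the \emph{bet} $\psi$ by truncating $\pm\lambda\phi$ to $[-1/2,1/2]$. Give it initial capital $\pi_\psi\propto e^{-L(\phi)-k}$, with $\sum\pi_\psi=1$.
\item At time $t$, let $\pi_{\psi,t}$ be the share of the total capital held by $\psi$, and put
\[
\Phi_t(Q,P')=\sum_\psi\pi_{\psi,t}\{1+P'\psi(Q)\}e^{-Q\psi(Q)}.
\]
In a fixed enumeration of the finitely supported rational distributions on $\cQ$, take the first $\mu$ such that $\sum_Q\mu(Q)\Phi_t(Q,P')\le1+1/n$ for all $P'\in\cP_n$. Draw $Q_t$ from $\mu$.
\item Multiply the capital of each bet by $\{1+\psi(Q_t)(O_t)\}e^{-Q_t\psi(Q_t)}$. Carry out Steps 2 and 3 for $t=1,\dots,n$.
\item Write $D_t=D_{Q_t}$, $\sigma_t=\sigma(Q_t)$ and $\bar\sigma_t=\bar\sigma(Q_t)$. With independent random signs $\xi_t$, return
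\[
\tilde\theta=\av D_t(O_t),\qquad\hat\sigma=\frac1{\av(1/\bar\sigma_t)},\qquad
\hat\theta=\hat\sigma\av\frac{D_t(O_t)+(\bar\sigma_t^2-\sigma_t^2)^{1/2}\xi_t}{\bar\sigma_t}.
\]
\end{enumerate}
The weighting by inverse standard deviations follows \citet{LvdL16}. The added noise, a device used by \citet{RWG19}, is present only when $\sigma_t<\kappa$.

\begin{lemma}[The forecasts pass all checks]\label{lem:fore}
The distribution $\mu$ in Step 2 exists. Under (\ref{eq:seq}) there are random variables $1\le\zeta_n=O_P(1)$ such that, for large $n$, simultaneously for all checks $\phi$ and all $\lambda\in[n^{-1/2},n]$, with $\phi_t=\phi(Q_t)$,
\begin{equation}\label{eq:fore}
|\av(P_t-Q_t)\phi_t|\lesssim\lambda\av P_t\phi_t^2+\av Q_t\big[|\phi_t|\one\{2\lambda|\phi_t|>1\}\big]+\frac{L(\phi)+\log(\lambda n^{1/2})+\zeta_n}{n\lambda}.
\end{equation}
\end{lemma}

\subsection{Weak convergence}

The following is our main result.

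\begin{theorem}[Weak convergence under drift and dependence]\label{thm:main}
Assume (\ref{eq:seq}). Suppose that, for some protective set $S$ and some fixed admissible $f^\circ=(f^\circ_j)_{j\in S}$, the following hold.
\begin{enumerate}[(i)]
\item Invariance: $\eta_S(P_t)=f^\circ$, $P_t$-almost everywhere, for every $t$.
\item Rate: for each $j\in S$, the learner for $j$ learns $f^\circ_j$ quickly.
\end{enumerate}
Then:
\begin{enumerate}[(a)]
\item $\tilde\theta-\bar\theta_n=\av\{D_t(O_t)-P_tD_t\}+o_P(n^{-1/2})=O_P(n^{-1/2})$.
\item If $\theta(P_t)=\theta$ for all $t$, then $n^{1/2}(\hat\theta-\theta)/\hat\sigma\rightsquigarrow N(0,1)$.
\item If the data are i.i.d.\ from a fixed $P$, then $\tilde\theta=\av D_P(O_t)+o_P(n^{-1/2})$. Hence
\[
n^{1/2}\{\tilde\theta-\theta(P)\}\rightsquigarrow N\{0,\sigma^2(P)\}.
\]
Moreover $\av\sigma_t^2\to\sigma^2(P)$ in probability. If $\sigma(P)\ge\kappa$, then $\hat\theta$ has the same expansion and $\hat\sigma\to\sigma(P)$ in probability.
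\end{enumerate}
\end{theorem}

Condition (i) is automatic for i.i.d.\ data. For another example, let treatment be assigned by an unknown rule that depends on the covariates and on all earlier observations, and never settles down. If nothing else changes, then $S=\{b,q,v\}$ is invariant, and under (ii) the interval $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/n^{1/2}$ has asymptotically exact coverage. This is so although neither the assignment probabilities nor the conditional variances can be estimated. At the other extreme, $S=\{g,h,q,r\}$ allows a different outcome regression for every unit.

Condition (ii) holds whenever the error is $O_P(N^{-c})$ with $c>1/4$, as for H\"older functions whose smoothness exceeds half the dimension. It concerns three or four of the seven components. If the errors are of order $N^{-c_j}$ on both real and simulated data, then (\ref{eq:prod}) forces $\{j:c_j>1/4\}$ to be protective, so (ii) is strictly weaker. There is no conflict with the lower bounds of \citet{BKW23}, where the learner cannot be run again.

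For a direct or indirect effect, pool the checks of the two parameters involved. In $\bar\sigma$, (C4) and Step 4, let $D_Q$, $\theta(Q)$ and $\sigma(Q)$ refer to the difference. If each parameter satisfies (i) and (ii), the proof applies unchanged, and in (b) only the difference must be constant. This gives a test of no indirect effect that is valid under a drifting baseline, even if the EIF of that effect vanishes.

Condition (ii) refers to features drawn from $\nu$, whereas (\ref{eq:prod}) refers to the real data. The next theorem shows that the original guarantee is retained if only the latter holds.

\begin{theorem}[Efficiency under the product condition]\label{thm:pilot}
Let the data be i.i.d.\ from $P$ and assume (\ref{eq:seq}). If the pilot in (C5) satisfies (\ref{eq:prod}), then conclusion (c) of Theorem~\ref{thm:main} holds whatever the learners do.
\end{theorem}

For i.i.d.\ data one may split the sample into a fixed number of equal folds, compute $\tilde\theta$ on each with a pilot fitted on the others, and average. Within the model (\ref{eq:seq}), this single estimator is efficient if either (\ref{eq:prod}) or condition (ii) holds.

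\section{Necessity of the conditions}

In this section $a'\ne a^\star$, the variables $A,Z,Y$ are binary, $\nu$ is uniform and $K=2$.

\begin{theorem}[The list of protective sets is complete]\label{thm:sets}
Let $M$ be binary and $W$ constant, so that every component can be learned at rate $N^{-1/2}$. If $S$ is not protective, then every estimator is inconsistent for $\bar\theta_n$ along some sequence of independent observations that satisfies (\ref{eq:seq}) and condition (i).
\end{theorem}

Thus a set of invariant, quickly learned components permits either $n^{1/2}$-consistent estimation or no consistent estimation. The rate in (\ref{eq:quick}) is also sharp, including its logarithmic factor.

\begin{theorem}[The rate cannot be weakened]\label{thm:rate}
Let $M\in[0,1]$ and let $W$ be constant. For every minimal protective set $S$ there are learners and a family of laws satisfying (\ref{eq:seq}) with the following properties. At every $P$ in the family, the learners for $S$ satisfy (\ref{eq:quick}) with $O_P$ in place of $o_P$. No estimator $\check\theta$ based on i.i.d.\ data satisfies $n^{1/2}\{\check\theta-\theta(P)\}\rightsquigarrow N\{0,\sigma^2(P)\}$ at every $P$ in the family.
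\end{theorem}

\section*{Supplementary material}

The sections below prove the results in the order in which they were stated.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Lemma~\ref{lem:rem}}
\begin{proof}
For bounded $F(z,m,w)$ we have $\E(\one'\omega F\mid M,W)=h(a^\star\mid M,W)\int F$. Taking $F=s(\omega_1/\omega)\delta_b$ gives
\[
\E(U[s]\mid W)=g^\star\int s\,(u+B).
\]
This proves the identity for $T_u$. The other identities for $T_j$ follow directly by conditioning.

Put $J=\int(u+B)q_1-v_1$. The last display, and the relations $v=\int uq$ and $u+B=u_1+d_u$, give
\[
d_v=\frac{g^\star}{g_1^\star}J+\frac{g'}{g_1'}\int u_1\delta_q,\qquad
\delta_v=J+\int(u_1+d_u)\delta_q-\int Bq .
\]
Subtracting yields (\ref{eq:R}). Since $|\omega_1/\omega-1|\lesssim\sum_a|\delta_h|+|\delta_r|$, the pairs $(b,h)$ and $(b,r)$ bound $\int|B|$. The two equations above give $|J|\lesssim|d_v|+\int|\delta_q|$ and $|J|\lesssim|\delta_v|+\int|\delta_q|+\int|B|$. Inserting the first in (\ref{eq:R}) proves the bound with $d$. Inserting the second, together with $|d_u|\le|\delta_u|+|B|$, proves the bound with $\delta$.
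\end{proof}

\section{Lemma~\ref{lem:dict}}
\begin{proof}
For $k\ge1$, let $e_k$ be the smallest median of the error of the learner on $2^k$ examples from $f$. Then $e_k=o(2^{-k/4}k^{-1/2})$. Put $e_0=\|f^{(0)}-f\|_\nu$.

Suppose $\|f^{(k-1)}-f\|_\nu\le e_{k-1}$. Label densities are at least $\epsilon$, so the Kullback--Leibler divergence of $2^k$ examples from $f$ relative to $2^k$ examples from $f^{(k-1)}$ is at most $C2^ke_{k-1}^2$. If an event has probability at least $1/2$ under the first law and probability $x$ under the second, that divergence is at least $\frac12\log(1/x)-\log2$. Hence $\|f^{(k)}-f\|_\nu\le e_k$ with conditional probability at least $\frac14\exp(-2C2^ke_{k-1}^2)$.

One chain therefore has error at most $e_k$ at stage $k$ with probability at least $e^{-\Gamma_k}$, where
\[
\Gamma_k=\sum_{i=1}^k(2C2^ie_{i-1}^2+\log4)=o(2^{k/2}/k).
\]
The first $\lceil ke^{\Gamma_k}\rceil$ copies all fail with probability at most $e^{-k}$. By the Borel--Cantelli lemma, almost surely, for all large $k$ some entry of length $o(2^{k/2}/k)$ is within $e_k$ of $f$. Given $\ell$, take the largest $k$ with $2^{k/2}/k\le\ell$. Then $k\asymp\log\ell$ and $2^{k/2}\asymp\ell\log\ell$, so $e_k=o(\ell^{-1/2}/\log\ell)$.

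For the last claim, use entries of length at most $\ell/2$ and the bound $\|\int u_1q_1-\int f_uf_q\|_\nu\lesssim\|u_1-f_u\|_\nu+\|q_1-f_q\|_\nu$.
\end{proof}

\section{Lemma~\ref{lem:fore}}
\begin{proof}
Existence follows from the minimax argument that is usual in forecasting. Identify each law in $\cP_n$ with its joint density, using counting measure on the grid for $Y$. The constraints defining $\cP_n$ are linear in this density. So $\cP_n$ is a closed, bounded, convex subset of $L_2$, and is weakly compact. Each $\Phi_t(Q,\cdot)$ is affine and weakly continuous. Since $(1+x)e^{-x}\le1$, we have $\Phi_t(Q,P')\le1+\|P'-Q\|_1$.

The weakly open sets $\{P':\Phi_t(Q,P')<1+1/(2n)\}$, $Q\in\cQ$, therefore cover $\cP_n$. Take a finite subcover indexed by $Q^1,\dots,Q^k$. The convex set $\{(\Phi_t(Q^i,P'))_{i\le k}:P'\in\cP_n\}$ is disjoint from $[1+1/(2n),\infty)^k$. A separating hyperplane gives a probability vector $\mu$ with $\sum_i\mu_i\Phi_t(Q^i,P')\le1+1/(2n)$ for all $P'$. A rational approximation meets the requirement of Step 2. That requirement need only be verified for $P'\in\cQ$, so the choice of $\mu$ is measurable.

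Let $V_t$ be the total capital and let $n\ge K$. Unbiased random rounding of $Y$ to the grid turns $P_t$ into a member of $\cP_n$. Bets are $O(n)$-Lipschitz in $y$, so rounding changes their means by $O(n^{-2})$. Given the past, $Q_t$ and $O_t$ are independent. For large $n$ it follows that $\E(V_t\mid\text{past})\le(1+2/n)V_{t-1}$, and so $\E V_n\le e^2$.

Next put $\psi_t=\psi(Q_t)$ and
\[
V_n'=\sum_\psi\pi_\psi\prod_{t=1}^n\frac{\exp(P_t\psi_t-2P_t\psi_t^2)}{1+\psi_t(O_t)} .
\]
Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, each factor has conditional mean at most one. Hence $\E V_n'\le1$, and $\zeta_n=1+\log^+(V_nV_n')$ is $O_P(1)$. Multiplying the terms of $V_n$ and $V_n'$ that belong to the same bet gives, for every $\psi$,
\[
\av(P_t-Q_t)\psi_t\le2\av P_t\psi_t^2+\{2\log(1/\pi_\psi)+\zeta_n\}/n .
\]
If $\psi$ truncates $\pm\lambda\phi$ with $\lambda=2^kn^{-1/2}$, then $\log(1/\pi_\psi)\le L(\phi)+k+C$, $\psi^2\le\lambda^2\phi^2$, and
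\[
|\pm\lambda\phi-\psi|\le\lambda|\phi|\one\{2\lambda|\phi|>1\}\le2\lambda^2\phi^2 .
\]
Dividing by $\lambda$ gives (\ref{eq:fore}) on the grid. For any other $\lambda$, use the grid point in $(\lambda/2,\lambda]$.
\end{proof}

Checks are bounded, so the middle term of (\ref{eq:fore}) vanishes when $\lambda$ is below a small constant. Taking $\lambda=n^{-1/2}$ shows that, uniformly over checks of length $O(\log n)$,
\begin{equation}\label{eq:crude}
\av(P_t-Q_t)\phi_t=o_P(1).
\end{equation}

\section{Theorem~\ref{thm:main}}
\begin{proof}
We condition on dictionaries for which Lemma~\ref{lem:dict} holds. If $q,u\in S$, then $v=\int uq$ is invariant and is covered by that lemma. We use (ii) only through the lemma, so we may assume that $S$ is basic.

\medskip\noindent\emph{Part 1: properties of $H$ and $\Psi$.}
Note that $H\{Q,\eta_S(Q)\}=D_Q$. We claim that for $P,Q\in\cP$, admissible $f,f'$, and $s=\eta_S(Q)-f$,
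\begin{gather}
\E_P[\{H(Q,f)-H(Q,f')\}^2\mid M,W]\lesssim\langle(f-f')^2\rangle,\label{eq:H1}\\
|PH(Q,f)-\theta(P)|\lesssim\|f-\eta_S(P)\|_P,\qquad|QH(Q,f)-\theta(Q)|\lesssim\|s\|_Q^2,\label{eq:H2}\\
|P\Psi(Q,f)|\lesssim\|s\|_P\|f-\eta_S(P)\|_P,\qquad Q\Psi(Q,f)\gtrsim\|s\|_Q^2,\qquad P\Psi(Q,f)^2\lesssim\|s\|_P^2.\label{eq:H3}
\end{gather}
Inequality (\ref{eq:H1}) and the last inequality in (\ref{eq:H3}) hold because all factors are bounded, all denominators are bounded below, and the conditional density of $Z$ is at most $1/\epsilon$.

For the others, put $\eta_1=\eta(Q,f)$ and first work under $P$. Since $S$ contains $b$ or both $h$ and $r$, we have $\|B\|_P\lesssim\|\delta_S\|_P$. We also have
\[
\|\E_P(H\mid W)-v\|_P\lesssim\|\delta_S\|_P .
\]
Indeed, if $\{u,v\}\not\subset S$, then $S$ meets every pair in $\cE$ and (\ref{eq:Rbound}) applies. If $\{u,v\}\subset S$, the formula for $\E(U[q_1]\mid W)$ gives
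\[
\E_P(H\mid W)-v=\frac{g^\star}{g_1^\star}\int q_1(\delta_u+B)+\frac{g'}{g_1'}\Big(\delta_v-\int\delta_uq\Big)-\delta_v .
\]
The first inequalities in (\ref{eq:H2}) and (\ref{eq:H3}) now follow from Lemma~\ref{lem:rem} and Cauchy--Schwarz.

Now work under $Q$. Then $\delta_S=s$ and $\delta_j=0$ for $j\notin S$, so $B=0$. The term added to $D_{\eta_1}$ in $H$ has conditional mean zero given $W$, because it is present only when $g\notin S$. The only pair of $\cE$ that can lie inside $S$ is $(g,q)$, so $|\E_Q(H\mid W)-v|\lesssim\langle|\delta_g\delta_q|\rangle$. This proves the second inequality in (\ref{eq:H2}). If $v\in S$, then $g\notin S$ and $\E_Q(H\mid W)=v$. Hence $QT_j[s_j]=QI_j[s_j^2]$ for every $j\in S$, which proves the second inequality in (\ref{eq:H3}).

\medskip\noindent\emph{Part 2: the forecasts are accurate on $S$.}
Let $\ell_k=2^kn^{1/2}/\log n$ for $k=0,\dots,\bar k$, where $n/2<\ell_{\bar k}\le n$. By Lemma~\ref{lem:dict} there are a sequence $\rho_n\to0$, with $\rho_n\ge1/\log n$, and tuples $f^k$ of entries of length at most $\ell_k$, such that
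\[
\|f^k-f^\circ\|_\nu\le e_k:=\frac{\rho_n}{\ell_k^{1/2}\log n}.
\]
By (i) and (\ref{eq:seq}), $\|f^k-\eta_S(P_t)\|_{P_t}\lesssim e_k$ for all $t$. Put $\Delta=\ell_0/n=n^{-1/2}/\log n$, so that $e_0^2\le\Delta$ for large $n$. We work on the event $\zeta_n\le\log n$, whose probability tends to one.

Let $s_t=\eta_S(Q_t)-f^0$, $E_1=\av\|s_t\|_{P_t}^2$ and $E_2=\av\|s_t\|_{Q_t}^2$. Apply (\ref{eq:fore}) with a small constant $\lambda$ to the two checks (C2) at $f^0$. By (\ref{eq:H3}),
\[
E_2\lesssim e_0E_1^{1/2}+\lambda E_1+\Delta/\lambda\lesssim\lambda E_1+\Delta/\lambda,\qquad|E_1-E_2|\lesssim\lambda E_1+\Delta/\lambda .
\]
The implied constants do not depend on $\lambda$. Taking $\lambda$ small enough gives
\begin{equation}\label{eq:local}
E_1+E_2\lesssim\Delta .
\end{equation}

Let $i=\lceil2K\rceil$, $\phi(Q)=\one\{p_Q>i\}$ and $N_t=Q_t\phi_t$. Then $P_t\phi_t^2=P_t\phi_t\le K\nu(p_{Q_t}>i)\le N_t/2$. So (\ref{eq:fore}) with a small constant $\lambda$ gives
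\begin{equation}\label{eq:mass}
\av N_t\lesssim(\log n)/n .
\end{equation}

\medskip\noindent\emph{Part 3: the bias.}
We show that, for both choices of $\gamma_t=\gamma(Q_t)$,
\begin{equation}\label{eq:bias}
\av\gamma_t\{P_tD_t-\theta(P_t)\}=o_P(n^{-1/2}).
\end{equation}
Write $H_t^k=H(Q_t,f^k)$. Since $Q_tD_t=\theta(Q_t)$,
\begin{align*}
P_tD_t-\theta(P_t)={}&(P_t-Q_t)(D_t-H_t^0)+\sum_{k<\bar k}(P_t-Q_t)(H_t^k-H_t^{k+1})\\
&+\{P_tH_t^{\bar k}-\theta(P_t)\}-\{Q_tH_t^{\bar k}-\theta(Q_t)\}.
\end{align*}
Multiply by $\gamma_t$ and average. The first term contributes $O(\Delta)$, by (C1) with a constant $\lambda$, (\ref{eq:H1}) and (\ref{eq:local}). By (\ref{eq:H2}), the third contributes $O(e_{\bar k})=o(n^{-1/2})$. The fourth contributes at most a constant times
\[
E_2+\av\|f^0-f^{\bar k}\|_{Q_t}^2\lesssim E_2+e_0^2+\av N_t\lesssim\Delta .
\]

For the sum, let $\phi_t=\gamma_t(H_t^k-H_t^{k+1})$, a check of length $O(\ell_k)$. By (\ref{eq:H1}), $P_t\phi_t^2\lesssim e_k^2$ and
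\[
Q_t\big[|\phi_t|\one\{2\lambda|\phi_t|>1\}\big]\lesssim\lambda Q_t\big[\phi_t^2\one\{p_{Q_t}\le i\}\big]+N_t\lesssim\lambda e_k^2+N_t .
\]
Take $\lambda=(\ell_k/n)^{1/2}/e_k$, which lies in $[1,n]$ for large $n$. Then (\ref{eq:fore}) and (\ref{eq:mass}) give
\[
|\av(P_t-Q_t)\phi_t|\lesssim e_k(\ell_k/n)^{1/2}+\frac{\log n}n=\frac{\rho_n}{n^{1/2}\log n}+\frac{\log n}n .
\]
There are $O(\log n)$ values of $k$, so the sum is $o(n^{-1/2})$. This proves (\ref{eq:bias}). Taking $\gamma=1$ proves (a), because the $D_t(O_t)-P_tD_t$ are bounded martingale differences.

\medskip\noindent\emph{Part 4: proof of (b).}
By (\ref{eq:bias}) with $\gamma=1/\bar\sigma$,
\[
\frac{n^{1/2}(\hat\theta-\theta)}{\hat\sigma}=n^{-1/2}\sum_{t=1}^nX_t+o_P(1),\qquad
X_t=\frac{D_t(O_t)-P_tD_t+(\bar\sigma_t^2-\sigma_t^2)^{1/2}\xi_t}{\bar\sigma_t}.
\]
Given the past and $Q_t$, the bounded variable $X_t$ has mean zero and variance $1+\{\var_{P_t}(D_t)-\sigma_t^2\}/\bar\sigma_t^2$. For bounded martingale differences whose average conditional variance tends to one in probability, $n^{-1/2}\sum X_t\rightsquigarrow N(0,1)$ \citep[Corollary 3.1 and the remarks after it]{HH80}. It remains to verify the variance condition.

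Let $\beta_t=(P_t-Q_t)D_t=P_tD_t-\theta(Q_t)$. By (\ref{eq:H2}) with $f=\eta_S(Q_t)$, and by (\ref{eq:local}),
\[
\av|\beta_t-\{\theta-\theta(Q_t)\}|=\av|P_tD_t-\theta|\lesssim E_1^{1/2}+e_0=o_P(1).
\]
Apply (\ref{eq:crude}) to the first check in (C4), with $|c-\theta|\le1/n$. This gives $\av\{\theta-\theta(Q_t)\}\beta_t=o_P(1)$, and hence $\av\beta_t^2=o_P(1)$. Applied to the second check in (C4), it gives
\[
\av\frac{\var_{P_t}(D_t)+\beta_t^2-\sigma_t^2}{\bar\sigma_t^2}=o_P(1).
\]
The variance condition follows.

\medskip\noindent\emph{Part 5: proof of (c).}
Let $\varrho(P,Q)=\sum_{k=0}^2\|p_{P,k}-p_{Q,k}\|_1$. The second check in (C3) satisfies
\[
(P-Q)\phi(Q)\ge\|p_{P,k}-p_{Q,k}\|_1-2\|p_{P,k}-F_i\|_1 .
\]
Since $(F_i)$ is dense, (\ref{eq:crude}) gives $\av\varrho(P,Q_t)=o_P(1)$.

Take $\eta_1=\eta(Q)$, $d=d(\eta_1,P)$ and $s=\sign d_j$. Then $QT_j[s]=0$, so
\[
P\langle|d_j|\rangle\lesssim PT_j[s]=(P-Q)T_j[s]\lesssim\varrho(P,Q).
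\]
By (\ref{eq:Rbound}) with $d$, the same $L_1$ bound holds for $B$ and $R$, and hence for $\delta$. As $\delta$ is bounded, $P(D_Q-D_P)^2\lesssim\|\delta\|_P^2\lesssim\varrho(P,Q)$. Also $|(P-Q)D_Q^k|\lesssim\varrho(P,Q)$ for $k=1,2$. Therefore
\begin{equation}\label{eq:cons}
\av P(D_t-D_P)^2=o_P(1),\qquad\av|\sigma_t^2-\sigma^2(P)|=o_P(1).
\end{equation}
The proof of (\ref{eq:cons}) has not used condition (ii).

The martingale differences $(D_t-D_P)(O_t)-P(D_t-D_P)$ have average variance tending to zero, by (\ref{eq:cons}) and bounded convergence. Their average is thus $o_P(n^{-1/2})$, and (\ref{eq:bias}) gives the expansion of $\tilde\theta$. If $\sigma(P)\ge\kappa$, then (\ref{eq:cons}) shows that $\av|\bar\sigma_t-\sigma(P)|$ and $\av(\bar\sigma_t^2-\sigma_t^2)$ are $o_P(1)$. So $\hat\sigma\to\sigma(P)$. The same martingale argument, applied to $X_t-\{D_P(O_t)-\theta\}/\sigma(P)$, gives the expansion of $\hat\theta$.
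\end{proof}

\section{Theorem~\ref{thm:pilot}}
\begin{proof}
By Part 5 above, it suffices to prove (\ref{eq:bias}). We have
\[
PD_t-\theta(P)=(P-Q_t)(D_t-D_{\hat\eta})+\{PD_{\hat\eta}-\theta(P)\}-\{Q_tD_{\hat\eta}-\theta(Q_t)\}.
\]
By (\ref{eq:cons}) and (\ref{eq:prod}), $\av P(D_t-D_{\hat\eta})^2=o_P(1)$. Apply (\ref{eq:fore}) to the first check in (C5) with $\lambda=\lambda_0n^{-1/2}$, where $\lambda_0$ is an arbitrarily large constant. This shows that the first term has weighted average $o_P(n^{-1/2})$.

Put $\alpha_j=\|\hat\eta_j-\eta_j(P)\|_P$ and $\Pi=\sum_{\cE}\alpha_i\alpha_j=o_P(n^{-1/2})$. By Lemma~\ref{lem:rem}, the second term is $O(\Pi)$. The third is at most a constant times $\sum_\cE Q_t\langle|d_i^td_j^t|\rangle$ in absolute value, where $d^t=d(\hat\eta,Q_t)$. We bound the average of this sum.

Let $\Lambda_\tau(x)=\max_{|s|\le1}(sx-\tau s^2)$. By Lemma~\ref{lem:rem}, the second check in (C5) satisfies
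\[
Q\phi=QI_j[\Lambda_\tau\{d_j(\hat\eta,Q)\}],\qquad
P\phi\le PI_j[\Lambda_{\tau/2}\{d_j(\hat\eta,P)\}]-\tfrac\tau2PI_j[s^2],
\]
and $P\phi^2\lesssim PI_j[s^2]$. Now $\Lambda_{\tau/2}(x+x')\le x^2/(2\tau)+|x'|$, and under $P$ the difference $d_j-\delta_j$ has $L_1$ norm $O(\Pi)$. Apply (\ref{eq:fore}) with $\lambda=c\tau$, where $c$ is a small constant, so that the term $-\frac\tau2PI_j[s^2]$ absorbs the variance. For every grid value $\tau\ge n^{-1/2}/c$ we obtain
\begin{equation}\label{eq:huber}
\av Q_t\langle\Lambda_\tau(d_j^t)\rangle\lesssim\frac{\alpha_j^2}\tau+\Pi+\frac{\log(\tau n^{1/2})+\zeta_n}{n\tau}.
\end{equation}

For bounded $x'$ we have $|xx'|\lesssim\Lambda_\tau(x)+\tau x'^2$ and $x'^2\lesssim\Lambda_{\tau_1}(x')$, where $\tau_1\in(1/2,1]$ is the largest grid value. Order a pair in $\cE$ so that $\alpha_i\le\alpha_j$. Using (\ref{eq:huber}) at $(i,\tau)$ and at $(j,\tau_1)$,
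\[
\av Q_t\langle|d_i^td_j^t|\rangle\lesssim\frac{\alpha_i^2}\tau+\tau\alpha_j^2+\Pi+\frac{\log(\tau n^{1/2})+\zeta_n}{n\tau}+\frac{\log n+\zeta_n}n .
\]
Let $\tau$ be the largest grid value not exceeding $\max(\alpha_i,n^{-1/2})/\max(\alpha_j,n^{-1/2})$. The first two terms are then $O(\alpha_i\alpha_j+\alpha_jn^{-1/2})$. Also $\tau n^{1/2}\to\infty$ in probability, because $\alpha_j=o_P(1)$. Every term is therefore $o_P(n^{-1/2})$.
\end{proof}

\section{Theorem~\ref{thm:sets}}
\begin{proof}
If $S$ is not protective, its complement contains one of the five sets in the first column below. Code $A,Z,M$ as $\pm1$, with $a'=1$. Each row defines two laws $P^\varsigma\in\cP$, $\varsigma=\pm1$. Write $\bar P=(P^++P^-)/2$ and $\bar\theta=\{\theta(P^+)+\theta(P^-)\}/2$.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Varying & $\E M$ & $\E(A\mid M)$ & $\E(Z\mid A,M)$ & $\E(Y\mid A,Z,M)$ & $\bar\theta$ & $\theta(\bar P)$\\
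\midrule
$b,h$ & $0$ & $\varsigma M/2$ & $0$ & $1/2+\varsigma M/4$ & $3/8$ & $5/8$\\
$b,r$ & $0$ & $0$ & $\varsigma M/2$ & $1/2+\varsigma ZM/4$ & $1/2$ & $5/8$\\
$q,u$ & $\varsigma/2$ & $0$ & $M/2$ & $1/2+ZM/4$ & $17/32$ & $1/2$\\
$g,q,v$ & $\varsigma/2$ & $M/2$ & $M/2$ & $1/2+Z/4$ & $11/20$ & $9/16$\\
$g,u,v$ & $\varsigma/2$ & $M/2$ & $0$ & $1/2+M/4$ & $2/5$ & $3/8$\\
\bottomrule
\end{tabular}
\end{center}
The values follow from $\E(M\mid A=a)=\{\E M+a\E(AM)\}/(1+a\E A)$ and from the fact that $\bar P$ has $b\equiv5/8$ in the first two rows. In each row, the components not listed are the same under $P^+$ and $P^-$. So any sequence $P^{\varsigma_1},P^{\varsigma_2},\dots$ satisfies (i), as does the constant sequence $\bar P\in\cP$.

Suppose an estimator is consistent along all these sequences. Draw the $\varsigma_t$ as independent random signs. Then $\bar\theta_n\to\bar\theta$ almost surely, so by bounded convergence the estimator tends to $\bar\theta$ in probability. But the data are then i.i.d.\ from $\bar P$, so it also tends to $\theta(\bar P)\ne\bar\theta$. This is a contradiction.
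\end{proof}

\section{Theorem~\ref{thm:rate}}
\begin{proof}
We hide aligned perturbations in an orthogonal family, as \citet{HSL26} do, but at many scales at once. A single prior serves for all sample sizes, as in \citet{RB90}.

\medskip\noindent\emph{The family.}
Let $\mathcal X_k$ be a set of $2^{2^k}$ functions on $[0,1]$, consisting of Rademacher functions and their negatives. Different $k$ use different Rademacher functions. Fix a large constant $C$. Let $l$ range over the sufficiently large powers of two, and put $n_l=2^{4l}$. For $k$ in the window $2l\le k<3l$, let
\[
x_k=C2^{-k/2}/k,\qquad x_k'=(2^k/n_l)^{1/2}/2 .
\]
The windows are disjoint. If the first $l$ is large enough, then $\sum x_k\le1/2$, $\sum x_k'\le1/2$ and $n_l(x_k^2+x_k'^2)\le2^k/2$. For $\chi_k\in\mathcal X_k$ and signs $\varsigma_l$, put
\[
\alpha=\sum_l\sum_{2l\le k<3l}x_k\chi_k,\qquad\beta=\sum_l\varsigma_l\sum_{2l\le k<3l}x_k'\chi_k .
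\]
A minimal protective set contains exactly one of $b$ and $h$. If it contains $h$, interchange $\alpha$ and $\beta$. Let $(A,Z,M,Y)$ have density
\[
p=1+\one'(2y-1)\alpha(m)+\one^\star\beta(m)
\]
relative to the uniform law. Then $b=(1+\alpha)/2$ and $h(a^\star\mid m)=(1+\beta)/(2+\beta)$, and (\ref{eq:seq}) holds. The other five components are constant functions, so they can be learned at rate $N^{-1/2}$. Moreover
\[
\theta=\frac12+\frac12\sum_l\varsigma_l\Delta_l,\qquad\Delta_l=\sum_{2l\le k<3l}x_kx_k'\ge\frac C{6n_l^{1/2}} .
\]

\medskip\noindent\emph{The learner.}
The remaining component of $S$ has a label in $\{0,1\}$ with mean $F(\sum x_k\chi_k)$, where $F$ is known and $1/7\le F'\le1$. Estimate $\chi_k$ by the $\chi\in\mathcal X_k$ that maximizes the empirical mean of $\chi(M)$ times the label. The expectation of this product is at least $x_k/7$ at $\chi_k$, and at most zero at every other $\chi$. By Hoeffding's inequality, the estimate is wrong with probability at most $2^{2^k}\exp(-Nx_k^2/392)$.

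Keep only the $k$ with $Nx_k^2\ge784\cdot2^k$, and substitute their estimates in $F$. For these $k$ the error probability is at most $\exp(-Nx_k^2/784)\le\exp(-2^k)$. By dominated convergence, all of them are right with probability tending to one. The omitted $k$ satisfy $2^k\ge cN^{1/2}/\log N$ for some $c>0$, so their coefficients sum to $O\{N^{-1/4}(\log N)^{-1/2}\}$. This is the required rate.

\medskip\noindent\emph{The lower bound.}
Draw all $\chi_k$ and $\varsigma_l$ independently and uniformly. Fix $l$, and condition on $\varsigma_l$ and on everything outside window $l$. Let $p_0\ge1/2$ be the density with window $l$ deleted. It does not depend on the Rademacher functions of that window. For two independent draws $\chi,\tilde\chi$ in the window, with densities $p,\tilde p$, the uniform mean of $p\tilde p/p_0$ is therefore
\[
1+\sum_{2l\le k<3l}(c_1x_k^2+c_2x_k'^2)\int_0^1\chi_k\tilde\chi_k\,dm
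\]
for some $c_1,c_2\in[0,1]$. The integral is at most $\one\{\chi_k=\tilde\chi_k\}$. Hence the $\chi^2$ divergence of the mixture of $n_l$ observations from $p_0^{\otimes n_l}$ is at most
\[
\prod_{2l\le k<3l}\big(1+2^{-2^k}e^{2^k/2}\big)-1,
\]
which tends to zero as $l\to\infty$.

The mixtures for $\varsigma_l=1$ and $\varsigma_l=-1$ thus have total variation distance $o(1)$, uniformly in the conditioning, while their values of $\theta$ differ by $\Delta_l$. So any estimator based on $n_l$ observations errs by at least $\Delta_l/2$ with prior-averaged probability at least $1/2-o(1)$. By Fatou's lemma, some $P$ in the family satisfies
\[
\limsup_{n\to\infty}P^{\otimes n}\{n^{1/2}|\check\theta-\theta(P)|\ge C/12\}\ge1/2 .
\]
Finally, $\sigma(P)$ is bounded on $\cP$. If $C\ge24\sup_\cP\sigma(P)$, convergence to $N\{0,\sigma^2(P)\}$ would make this limit at most $1/4$, by Chebyshev's inequality.
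\end{proof}

\end{document}
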